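# Network change point localisation under local differential privacy with memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The parties to an edge of a dynamic network observe it at every time point, yet existing locally private change point methods make them privatise each observation in isolation. We ask what can be gained, under the same privacy guarantee, if they may remember their last $m$ observations. For every $m$ and every target accuracy, we determine up to a logarithmic factor the signal strength needed to localise change points in inhomogeneous Bernoulli networks. At sparsity $\rho$ and privacy level $\alpha$, the known loss of a factor $\rho\alpha^2$ in the signal-to-noise ratio is the case $m=1$. It disappears once both the memory and the spacing between changes reach $1/(\rho\alpha^2)$. With unlimited memory the phase transition has four regimes. In two of them the optimal signal-to-noise ratio is linear in $\alpha$, and it is attained by a nonlinear mechanism acting on overlapping windows. Our mechanisms are non-interactive and run in linear time, while our lower bound allows arbitrary interaction.

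## 1 Introduction

Records of who meets or writes to whom are collected repeatedly, and the times at which their pattern changes are often of main interest. Consider networks on $n$ nodes with sparsity $\rho$, and changes of normalised size $\kappa$ lying at least $\Delta$ apart. Wang, Yu and Rinaldo [15] showed that consistent localisation is governed by the signal-to-noise ratio $\kappa^2 n\rho\Delta$. Li, Berrett and Yu [12] showed that under edge local differential privacy (LDP) at level $\alpha$ it becomes $\kappa^2 n\rho^2\Delta\alpha^2$, and that randomised response is optimal among sequentially interactive mechanisms. For sparse networks the additional factor $\rho$ is a severe cost.

The definition in [12] imposes two requirements. The status of each edge at each time must be protected, and each message must be computed from a single raw observation. In most LDP problems the second requirement is forced, because different observations have different owners. In a dynamic network the whole history of an edge has the same owners, who can combine its entries without trusting anybody else. It is therefore natural to ask how much of the cost is due to privacy, and how much to the owners' lack of memory.

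Other work on locally private change points also privatises observations one at a time [2, 16]. Zhang, Xie and Zhang [17] protect single entries of multiple streams, but with a trusted curator and known distributions. Stateful local mechanisms have been used to track population frequencies [10], and deletion of data after $m$ rounds has been studied without a privacy constraint [8]. The work closest to ours in technique is that of Cai, Chakraborty and Vuursteen [4] on federated testing. It features the effective sample size $\min\{k,k^2\alpha^2\}$ of a server with $k$ records, and the idea of releasing a local test statistic when $\alpha$ is small. We use both ideas. In [4] the servers hold disjoint samples from one distribution and the null is known. Here every edge has its own unknown baseline, and its windows overlap.

Our contributions are as follows.

- We identify a quantity $S(r)$ that governs localisation to accuracy $r$, for every memory length $m$. Accuracy of order $r$ is impossible if $S(r)$ is below a constant (Theorem 1), and is attainable if $S(r)$ exceeds a multiple of $\log T$, where $T$ is the number of networks (Theorem 2).
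- The non-private phase transition is recovered when $\min\{m,\Delta\}\gtrsim 1/(\rho\alpha^2)$. For small $\alpha$ this condition is also necessary. The phase transition of [12] is the case $m=1$, where we also sharpen the localisation error.
- For very sparse networks, overlapping windows can be better than disjoint batches by a factor $1/\alpha$. The gain comes from an exponentially damped product of counts, whose total sensitivity does not grow with the number of overlapping windows.

**Notation.** We write $(s,t]=\{s+1,\dots,t\}$ and $x\wedge y=\min\{x,y\}$. The Euclidean norm is $\|\cdot\|$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. Each occurrence of $\mathrm{Lap}(b)$ is an independent variable with density proportional to $e^{-|x|/b}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\gtrsim,\asymp$ hide such constants.

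### 1.1 Problem setup

An inhomogeneous Bernoulli network on $n$ nodes has $N=n(n+1)/2$ independent entries, which we call edges and label $e=1,\dots,N$. Our results hold for any $N\ge1$.

**Assumption 1.** The variables $A_e(t)$, $e\le N$, $t\le T$, are independent and Bernoulli, with means $\theta_e(t)\le\rho$. For some $K\ge0$ there are integers $0=\eta_0<\dots<\eta_{K+1}=T$, with gaps at least $\Delta$, such that $\theta(t)\in\mathbb R^N$ is constant on each $(\eta_k,\eta_{k+1}]$ and
$$\|\theta(\eta_k+1)-\theta(\eta_k)\|\ge\kappa\rho\sqrt N,\qquad k=1,\dots,K.$$

Let $\mathcal P$ be the class of such distributions. This is the model of [12, 15], whose $\kappa_0$ agrees with $\kappa$ up to a factor $\sqrt2$. Throughout, $\kappa,\rho,\alpha\in(0,1]$ and $T\ge\Delta\ge4$.

The error of an estimator $\hat\eta_1<\dots<\hat\eta_{\hat K}$ is $d=\max_k|\hat\eta_k-\eta_k|$ if $\hat K=K$, and $d=\infty$ otherwise. The estimator is consistent if $d/\Delta\to0$ in probability.

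## 2 Network local differential privacy with memory

As in [12], the two parties to an edge act as a single data holder.

**Definition 1 (Edge $\alpha$-LDP with memory $m$).** Let $1\le m\le T$. A mechanism publishes a finite sequence of messages $Z=(Z_1,Z_2,\dots)$. Message $j$ is assigned an edge $e_j$ and a time $t_j$. It is drawn from a distribution that depends only on the earlier messages and on
$$\{A_{e_j}(t):t_j-m<t\le t_j\}.$$
The mechanism belongs to $\mathcal Q_{\alpha,m}$ if, for all data sets $a,a'$ differing in one entry $(e,t)$ and all measurable sets $E$,
$$\mathbb P(Z\in E\mid A=a)\le e^\alpha\,\mathbb P(Z\in E\mid A=a').\tag{1}$$

Condition (1) is event-level privacy [7], and it does not depend on $m$. The edge LDP mechanisms of [12] belong to $\mathcal Q_{\alpha,1}$. A holder may speak many times, and the budget $\alpha$ need not be split among the messages.

The window is the holder's only private state. This restriction is needed for $m$ to be meaningful, since a stored secret key would let a holder post encrypted data and read them back later. The case $m=T$ covers arbitrary private state, because each message can then be drawn from its conditional law given the holder's data and the earlier messages.

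## 3 Fundamental limits in change point localisation

For an integer $1\le r\le\Delta$, define
$$\mathcal I(r)=\rho r\min\{1,\rho\alpha^2(r\wedge m)\},\qquad 
\mathcal J(r)=\alpha\rho\,(r\wedge m)\min\{1,\rho(m-1),\rho\Delta\}.$$
Let $S(r)=S_1(r)\wedge S_2(r)$, where
$$S_1(r)=\kappa\sqrt{N\mathcal I(r)},\qquad 
S_2(r)=\kappa^2\sqrt N\left\{\sqrt{\mathcal I(r)\mathcal I(\Delta)}+\mathcal J(r)\right\}.$$
The function $\mathcal I$ is non-decreasing, while $\sqrt{\mathcal I(r)}/r$ and $\mathcal J(r)/r$ are non-increasing.

The quantity $\mathcal I(r)$ measures the information that $r$ observations of an edge can privately convey about its relative level $\theta_e/\rho$. The ratio $S_1$ applies even if the jump vector is known, and $S_2$ accounts for its being unknown. The term $\mathcal J$ comes from windows that straddle a change, within which a holder can compare the two sides before adding noise.

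**Theorem 1.** There is an absolute constant $c_0>0$ such that the following holds. If $\kappa\le1/8$, $T\ge4\Delta$, $1\le r\le\Delta$ and $S(r)\le c_0$, then
$$\inf_{Q\in\mathcal Q_{\alpha,m}}\ \inf_{\hat\eta}\ \sup_{P\in\mathcal P}\ \mathbb P_{P,Q}(d\ge r/2)\ge1/4 .$$

Taking $r=\Delta$ shows that consistency is impossible when
$$\Psi:=\kappa^2\sqrt N\,\{\mathcal I(\Delta)+\mathcal J(\Delta)\}\le c_0.\tag{2}$$
Section 4 shows that this boundary is sharp up to logarithmic factors. It has three notable features.

- If $m=1$, then $\mathcal J=0$ and $\Psi\asymp\kappa^2n\rho^2\Delta\alpha^2$, as in [12].
- If $m\wedge\Delta\ge1/(\rho\alpha^2)$, then $\Psi\asymp\kappa^2n\rho\Delta$, as in the non-private problem. In general $\Psi$ is at most of order $\rho\alpha^2(m\wedge\Delta)+\alpha$ times the non-private ratio. Memory of order $1/(\rho\alpha^2)$ is therefore necessary to recover that ratio as $\alpha\to0$.
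- If $m\ge\Delta$ and $\rho\Delta\le1/\alpha$, then $\mathcal J(\Delta)\gtrsim\mathcal I(\Delta)$. The ratio $\Psi$ is then linear in $\alpha$, in place of the usual $\alpha^2$.

**Remark 1.** Suppose that every message uses data from just one of the batches $((j-1)m,jm]$, and that $m$ divides $\Delta$ and $r$. The proof then gives Theorem 1 with $\mathcal J$ replaced by zero. For example, when $m=\Delta/2$ and $\rho\Delta\le1$, disjoint batches lose a factor of order $\alpha$ against sliding windows.

## 4 Optimal private network change point algorithms

All our mechanisms are followed by the same routine, a single-scale version of the aggregation of local tests in [14].

> **Algorithm 1.**
> **Input:** a step $g$, scores $\Gamma(t)$ on the grid $t\in\{g,2g,\dots\}$ with $t<T$, and a threshold $\tau>0$.
> Flag every grid point with $\Gamma(t)>\tau$.
> **Output:** the first point of each maximal run of consecutive flagged grid points.

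A score is set to zero if it would require data outside $(0,T]$. As in [15], our main scores multiply two independent contrasts. We give the contrasts different lengths: a short inner one locates the change, and a long outer one estimates its direction. For a set $D$ of times, write $A_e(D)=\sum_{t\in D}A_e(t)$. Fix a target accuracy $r$.

### 4.1 Noisy counts

We use this mechanism when $\mathcal J(r)\le\sqrt{\mathcal I(r)\mathcal I(\Delta)}$. Put $w=\lfloor\Delta/4\rfloor$ and $g=r\wedge w$.

Once for $\ell=g$ and once for $\ell=w$, divide each cell $((j-1)\ell,j\ell]$ into $\lceil\ell/m\rceil$ intervals of length at most $m$. For each such interval $D$, holder $e$ releases $A_e(D)+\mathrm{Lap}(2/\alpha)$. Summing within a cell gives a noisy count vector in $\mathbb R^N$.

Let $U(t)$ be the noisy count of $(t,t+g]$ minus that of $(t-g,t]$. Let $V(t)$ be the corresponding difference for the nearest cells of length $w$ lying entirely to the right and to the left of $(t-g,t+g]$. The score is
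$$\Gamma(t)=\frac{\langle U(t),V(t)\rangle}{\sigma_g\|V(t)\|},\qquad\text{where }\sigma_\ell^2=\rho\ell+\frac{\lceil\ell/m\rceil}{\alpha^2}.$$

### 4.2 Damped products

We use this mechanism when $\mathcal J(r)>\sqrt{\mathcal I(r)\mathcal I(\Delta)}$, which forces $m\ge2$. For $m\ge4$, put $w=\lfloor(m\wedge\Delta)/4\rfloor$, $g=r\wedge w$ and $\beta=1+\rho w$. For each grid point $t$, holder $e$ computes
$$\begin{aligned}
U_e(t)&=A_e((t,t+g])-A_e((t-g,t]),\\
V_e(t)&=A_e((t+g,t+g+w])-A_e((t-g-w,t-g]),\\
H_e(t)&=A_e((t-g-w,t+g+w]),
\end{aligned}$$
and releases
$$Z_e(t)=F_e(t)+\mathrm{Lap}(6/\alpha),\qquad F_e(t)=\beta^{-1}U_e(t)V_e(t)\,e^{-H_e(t)/\beta}.\tag{3}$$
One observation enters about $2w/g$ of these messages. The exponential factor nevertheless keeps its total influence below an absolute constant, for every data set (Lemma 8). It also preserves the property that $F_e(t)$ has mean exactly zero when the inner window contains no change.

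For $m\in\{2,3\}$, put $g=1$. The holder releases $Y_e(t)=A_e(t)A_e(t+1)+\mathrm{Lap}(2/\alpha)$, and we set $Z_e(t)=Y_e(t-1)-2Y_e(t)+Y_e(t+1)$.

In both cases the score is $\Gamma(t)=\alpha N^{-1/2}\sum_eZ_e(t)$.

### 4.3 Guarantees

**Theorem 2.** Let $1\le r\le\Delta$. The mechanism selected above is non-interactive and belongs to $\mathcal Q_{\alpha,m}$. There are absolute constants $C_0,C_1$ such that, if $S(r)\ge C_0\log T$, Algorithm 1 with $\tau=C_1\log T$ satisfies
$$\inf_{P\in\mathcal P}\mathbb P(d\le r)\ge1-1/T.$$

The procedure takes $O(NT)$ operations. It uses $\rho$, $\Delta$ and $r$, but neither $\kappa$ nor $K$.

**Corollary 3.** If $\Delta\to\infty$ and $\Psi/\log^2T\to\infty$, then consistent localisation is possible within $\mathcal Q_{\alpha,m}$.

Theorems 1 and 2 also describe the error beyond the phase transition. If $\kappa^2\mathcal I(\Delta)\ge1$, then $S=S_1$, and solving $S(r)\asymp1$ gives
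$$r^*=\frac1{N\kappa^2\rho}+\frac1{\sqrt N\kappa\rho\alpha}+\frac1{N\kappa^2\rho^2\alpha^2m}.$$
Up to logarithmic factors this is the minimax error, whenever it lies between $1$ and $\Delta$. Its three terms are the costs of sampling, of privacy and of limited memory.

For $m=1$, with no condition on $\kappa^2\mathcal I(\Delta)$, the solution is
$$r^*=\frac1{N\kappa^2\rho^2\alpha^2}+\frac1{N\kappa^4\rho^4\alpha^4\Delta}.$$
Ignoring logarithms, the error bound in [12, Theorem 3] is of the larger order $\sqrt{r^*\Delta}$.

The transition can also be abrupt. If $m\le\Delta$ and $\mathcal J(\Delta)>\mathcal I(\Delta)$, then $S(m)\ge\Psi/2$ by (9) below. The error then falls from order $\Delta$ to at most $m$ while $\Psi$ grows by only a factor of order $\log T$. This can occur with $m/\Delta$ of order $\alpha$.

The results extend to the bipartite model of [12]. There the rows $A_i(t)\in\{0,1\}^{n_2}$, $i\le n_1$, are independent over $(i,t)$, but entries within a row may be dependent. The means are at most $\rho$, and the jumps have Frobenius norm at least $\kappa\rho\sqrt{n_1n_2}$. Node $\alpha$-LDP with memory $m$ is Definition 1 with rows in place of edges.

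**Corollary 4.** In the bipartite model under node $\alpha$-LDP with memory $m$, Theorem 1 holds with $N=n_1$. If $\kappa^2n_1\ge16\log T$ and $S(r)\ge2C_0\log T$, then $d\le r$ is attainable with probability at least $1-2/T$.

## 5 Conclusion

We have determined how the memory of the data holders affects private network change point localisation. Let $\lambda=\rho\Delta$, which bounds the expected number of times an edge appears in $\Delta$ steps. Up to logarithmic factors, the phase transition occurs at $\kappa^2n\psi\asymp1$, with $\psi$ as follows.

| Setting | $\psi$ |
|---|---|
| No privacy [15] | $\lambda$ |
| $m=1$ [12] | $\alpha^2\rho\lambda$ |
| $m\ge\Delta$, $\ \lambda\le1$ | $\alpha\lambda^2$ |
| $m\ge\Delta$, $\ 1\le\lambda\le\alpha^{-1}$ | $\alpha\lambda$ |
| $m\ge\Delta$, $\ \alpha^{-1}\le\lambda\le\alpha^{-2}$ | $\alpha^2\lambda^2$ |
| $m\ge\Delta$, $\ \lambda\ge\alpha^{-2}$ | $\lambda$ |

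We have not determined the exact logarithmic factors, or the cost of adapting to unknown $\rho$ and $\Delta$. It also remains to find the trade-off when memory is measured in bits instead of time steps.

# Supplementary material

## A Proofs of results in Section 3

The data take finitely many values, so the distribution of each message has a density with respect to its average over all data sets. The transcript therefore has a density $q(z\mid a)$ with one factor per message. After discarding a null set of transcripts, (1) gives two properties.

- **(F)** The function $q(z\mid\cdot)$ is a product of positive factors, each depending on one edge during at most $m$ consecutive times.
- **(P)** Changing one entry of $a$ changes $\log q(z\mid a)$ by at most $\alpha$.

Fix an edge, and integrate out all the others under a law independent of it. This gives a channel from the edge's trajectory $X\in\{0,1\}^T$ to $Z$ that still satisfies (F) and (P). We call it a *single-edge channel*.

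Let $\theta_0=\rho/4$, $u\in(0,1/4]$ and $h=u\rho$. For a set $D$ of times, put
$$\Lambda_D=\prod_{t\in D}\left\{1+\frac{h(X_t-\theta_0)}{\theta_0(1-\theta_0)}\right\}.$$
Suppose that under $\mathbb P$ the $X_t$ are independent, with mean $\theta_0$ on $D$. The law $\mathbb P^D=\Lambda_D\mathbb P$ *raises* these means to $\theta_0+h$ and leaves the channel unchanged. The corresponding likelihood ratio of the transcript is $\mathbb E(\Lambda_D\mid Z)$. Finally, let
$$L=(0,\Delta],\qquad M=(\Delta,\Delta+r],\qquad R=(\Delta+r,2\Delta+r].$$

**Proof of Theorem 1.** Start from means $\theta_0$ on $L\cup M\cup R$ and $\rho$ afterwards. We construct two priors under which the edges are independent, with trajectory laws $\mu_0$ and $\mu_1$ respectively. The first change point is $\Delta$ under prior 0 and $\Delta+r$ under prior 1. Both priors have a second change point at $2\Delta+r$, where every mean moves by at least $\rho/2$. All spacings are at least $\Delta$.

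Let $\chi_e^2$ and $s=\sum_e\chi_e^2$ be as in Lemma 5 below. Let $c_*\le1/2$ be a small constant, and let $c_0\le c_*^2/10$.

*Case 1: $S_1(r)\le c_*$.* Take $u=\kappa$. Raise every edge on $L$ under prior 0, and on $L\cup M$ under prior 1. Both distributions lie in $\mathcal P$. Lemma 6(a) gives $s\le CN\kappa^2\mathcal I(r)\le Cc_*^2$. Fix $c_*$ so that this is at most $1/64$.

*Case 2: $S_1(r)>c_*$.* Now $S_2(r)\le c_0$. Take
$$u=\min\left\{\frac14,\frac{c_*}{5\sqrt{\mathcal I(\Delta)}}\right\},\qquad p=\frac{\kappa^2}{u^2}.$$
Then $Np\ge25S_1(r)^2/c_*^2\ge25$. Also $\kappa\sqrt{\mathcal I(\Delta)}\le S_2(r)/S_1(r)\le c_*/10$, which together with $\kappa\le1/8$ gives $p\le1/4$.

Under prior 0, raise each edge on $L$ with probability $p$, on $M\cup R$ with probability $p$, and nowhere otherwise. Under prior 1, use $L\cup M$ and $R$ instead. The sampled distribution lies in $\mathcal P$ if at least $Np$ edges are raised, because $Nph^2=N\kappa^2\rho^2$. By Chebyshev's inequality this fails with probability at most $2/(Np)\le2/25$.

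Fix $e$ and let the other edges follow $\mu_0$. Let $\mathbb P$ be the law under which $e$ is not raised, with transcript density $f$. Let $f_0,f_1$ be the transcript densities when $e$ follows $\mu_0,\mu_1$. Then $f_0\ge f/2$ and
$$\frac{f_1-f_0}{f}=p\,\mathbb E\big[\{(\Lambda_L-1)-(\Lambda_R-1)\}(\Lambda_M-1)\mid Z\big].$$
Lemma 6(b) and the bound $u^{-1}\le4+5\sqrt{\mathcal I(\Delta)}/c_*$ give
$$\chi_e\le C\kappa^2\left\{\sqrt{\mathcal I(r)\mathcal I(\Delta)}+u^{-1}\big(\mathcal J(r)\wedge\sqrt{\mathcal I(r)}\big)\right\}\le\frac{CS_2(r)}{\sqrt N}.$$
Hence $s\le Cc_0^2\le1/64$ for small enough $c_0$.

In both cases, Lemma 5 bounds the total variation distance between the two transcript laws by $1/4$. Every test between the priors therefore has average error at least $3/8$. Consider the test that chooses prior 0 when $\hat K\ge1$ and $|\hat\eta_1-\Delta|<r/2$. It is correct whenever the sampled distribution lies in $\mathcal P$ and $d<r/2$. Thus $\sup_{\mathcal P}\mathbb P(d\ge r/2)\ge3/8-2/25>1/4$. ∎

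The next lemma reduces an interactive mechanism to single edges. It is a $\chi^2$ variant of the Hellinger direct-sum argument used in [3, 5, 9].

**Lemma 5.** Let $Q_i$ be the transcript law when the edges are independent with law $\mu_i$. Let $\chi_e^2$ be the $\chi^2$-divergence from $Q_0$ of the transcript law obtained by switching only edge $e$ to $\mu_1$. With $s=\sum_e\chi_e^2$, we have $\mathrm{TV}(Q_0,Q_1)\le\sqrt s+4s$.

*Proof.* By (F), $q(z\mid a)=\prod_eq_e(z,a_e)$. Put $1+Y_e=\int q_e\,d\mu_1/\int q_e\,d\mu_0$. For any set $J$ of edges, $\prod_{e\in J}(1+Y_e)$ is the likelihood ratio for switching the edges in $J$, so it has $Q_0$-mean one. The $Y_e$ are therefore centred and orthogonal under $Q_0$, with $\mathbb EY_e^2=\chi_e^2$. Moreover,
$$\Big\{1-\prod_e(1+Y_e)\Big\}_+\le\Big|\sum_eY_e\Big|+4\sum_eY_e^2 .$$
This is immediate if some $|Y_e|>1/2$. Otherwise it follows from $\log(1+y)\ge y-y^2$ and $1-e^{x}\le -x$. The $Q_0$-mean of the left side is $\mathrm{TV}(Q_0,Q_1)$, and that of the right side is at most $\sqrt s+4s$. ∎

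**Lemma 6.** Consider a single-edge channel, and let the $X_t$ be independent.

(a) If the means on $M$ equal $\theta_0$ and $u^2\mathcal I(r)\le1/2$, then
$$\|\mathbb E(\Lambda_M-1\mid Z)\|_2\le Cu\sqrt{\mathcal I(r)}.$$

(b) If the means on $L\cup M$ equal $\theta_0$ and $u^2\mathcal I(\Delta)\le1/2$, then
$$\big\|\mathbb E\{(\Lambda_L-1)(\Lambda_M-1)\mid Z\}\big\|_2\le Cu^2\sqrt{\mathcal I(r)\mathcal I(\Delta)}+Cu\big\{\mathcal J(r)\wedge\sqrt{\mathcal I(r)}\big\}.$$
By reversal of time, (b) also holds with $R$ in place of $L$.

The proof needs some preparation. Fix a set $D$ of times, and condition on $Z$ and $X_{D^c}$. For $\vartheta\in[0,1]^D$, let $\phi(\vartheta)$ be the average of $q(Z\mid X)$ when the coordinates in $D$ are independent with means $\vartheta_t$. If the true means on $D$ are $\theta_0$, Bayes' formula gives
$$\mathbb E(\Lambda_B\mid Z,X_{D^c})=\frac{\phi(\theta_0\mathbf 1+h\mathbf 1_B)}{\phi(\theta_0\mathbf 1)},\qquad B\subset D.\tag{4}$$

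The function $\phi$ is affine in each $\vartheta_t$. By (P), its values $\phi_0,\phi_1$ at $\vartheta_t=0,1$ are within a factor $e^\alpha$ of each other. Hence $|\partial_t\phi|\le2\alpha\phi$. For $s\ne t$, it follows that $|\partial_s\partial_t\phi|\le2\alpha(\phi_0+\phi_1)\le8\alpha\phi$. Consequently
$$|\partial_t\log\phi|\le2\alpha,\qquad|\partial_s\partial_t\log\phi|\le12\alpha.\tag{5}$$

Call disjoint sets of times *separated* if no window of $m$ consecutive times meets two of them. The next proof uses Azuma's convexity argument for multiplicative systems [1]. The resulting comparison with independent signs is related to the optimality of randomised response in [11].

**Lemma 7.** Let $D$ be a union of separated sets $B_1,\dots,B_k$. Let the $X_t$ be independent, with mean $\theta_0$ on $D$. Suppose that $v^2:=\alpha^2h^2\sum_j|B_j|^2\le1$. Then $\|\mathbb E(\Lambda_D\mid\mathcal G)-1\|_8\le Cv$ for every $\sigma$-field $\mathcal G\subset\sigma(Z,X_{D^c})$.

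*Proof.* By Jensen's inequality we may take $\mathcal G=\sigma(Z,X_{D^c})$. Put $Y_j=\mathbb E(\Lambda_{B_j}\mid\mathcal G)-1$. By (4) and (5),
$$|Y_j|\le e^{2\alpha h|B_j|}-1\le\epsilon_j:=7\alpha h|B_j|.$$
By (F), $\phi$ factorises over the $B_j$. For every index set $J$, the product $\prod_{j\in J}(1+Y_j)$ therefore equals $\mathbb E(\Lambda_{\cup_{j\in J}B_j}\mid\mathcal G)$ and has mean one. Inclusion–exclusion gives $\mathbb E\prod_{j\in J}Y_j=0$ for all non-empty $J$.

The function $\Phi(y)=\{\prod_j(1+y_j)-1\}^8$ is convex in each coordinate, so
$$\Phi(Y)\le\sum_{\omega\in\{\pm1\}^k}\Phi(\epsilon_1\omega_1,\dots,\epsilon_k\omega_k)\prod_j\frac{1+\omega_jY_j/\epsilon_j}{2}.$$
Each product on the right has mean $2^{-k}$. It is thus enough to bound $\|\prod_j(1+\epsilon_j\omega_j)-1\|_8$ for independent uniform signs $\omega_j$.

Bonami's hypercontractive inequality [13, Chapter 9] states that $\|\sum_Ja_J\prod_{j\in J}\omega_j\|_8^2\le\sum_J7^{|J|}a_J^2$ for all real $a_J$. It bounds the square of our norm by $\prod_j(1+7\epsilon_j^2)-1\le Cv^2$. ∎

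**Proof of Lemma 6.** Put $b=r\wedge m$ and $\bar m=\Delta\wedge m$. If the means on $D$ are $\theta_0$ and $u^2\rho|D|\le1$, then
$$\|\Lambda_D-1\|_2^2\le(1+6u^2\rho)^{|D|}-1\le Cu^2\rho|D|.\tag{6}$$

Starting from the common endpoint of $L$ and $M$, cut both intervals into blocks of length $m$, allowing the two outermost blocks to be shorter. Number all the blocks in time order. Non-consecutive blocks are separated. The squared block lengths sum to at most $\Delta\bar m$ in $L$, and to at most $rb$ in $M$.

Let $L_1,M_1$ be the unions of the odd blocks in $L,M$, and let $L_2,M_2$ be the unions of the even blocks. Then
$$\Lambda_M-1=(\Lambda_{M_1}-1)+\Lambda_{M_1}(\Lambda_{M_2}-1),\tag{7}$$
and likewise for $L$.

Let $O$ be a union of odd blocks to which Lemma 7 applies, and let $\xi$ be a function of $X$. We have $\mathbb E(\Lambda_O\xi\mid Z)=\ell\zeta$, where $\ell=\mathbb E(\Lambda_O\mid Z)$ and $\zeta=\mathbb E^O(\xi\mid Z)$. By Cauchy–Schwarz, $\mathbb E\ell^2\zeta^2\le(\mathbb E\ell^3)^{1/2}(\mathbb E^O\zeta^4)^{1/2}$. Lemma 7 gives $\mathbb E\ell^3\le C$, so
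$$\|\mathbb E(\Lambda_O\xi\mid Z)\|_2\le C\,\|\mathbb E^O(\xi\mid Z)\|_{L^4(\mathbb P^O)}.\tag{8}$$

*Part (a).* If $\mathcal I(r)=\rho r$, use (6) and Jensen's inequality. Otherwise $u^2\mathcal I(r)=\alpha^2h^2rb$. Bound the first term of (7) by Lemma 7. Bound the second by (8), followed by Lemma 7 under $\mathbb P^{M_1}$.

*Part (b), when $\mathcal I(\Delta)=\rho\Delta$.* Conditioning on $(Z,X_L)$ instead of $Z$ can only increase the norm. It gives the variable $(\Lambda_L-1)\mathbb E(\Lambda_M-1\mid Z,X_L)$. Apply (a) conditionally on $X_L$, and then apply (6) to $L$.

*Part (b), when $\mathcal I(\Delta)<\rho\Delta$.* In this case
$$u^2\mathcal I(\Delta)=\alpha^2h^2\Delta\bar m,\qquad u^2\mathcal I(r)=\alpha^2h^2rb,\qquad\mathcal J(r)\le\alpha\rho b\le\sqrt{\mathcal I(r)}.$$
By (7), $(\Lambda_L-1)(\Lambda_M-1)$ is a sum of four terms $\Lambda_O(\Lambda_D-1)(\Lambda_{D'}-1)$. Here $D\in\{L_1,L_2\}$, $D'\in\{M_1,M_2\}$, and $O$ is a union of odd blocks disjoint from $D\cup D'$. Lemma 7 applies to $O$, since $u^2\{\mathcal I(\Delta)+\mathcal I(r)\}\le1$.

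Work under $\mathbb P^O$, and let $\mathcal G=\sigma(Z,X_{(D\cup D')^c})$. By (8) and Jensen's inequality, it suffices to bound the $L^4$ norm of
$$\mathbb E^O\{(\Lambda_D-1)(\Lambda_{D'}-1)\mid\mathcal G\}=(G-1)(G'-1)+GG'(e^W-1),$$
where
$$G=\mathbb E^O(\Lambda_D\mid\mathcal G),\qquad G'=\mathbb E^O(\Lambda_{D'}\mid\mathcal G),\qquad GG'e^W=\mathbb E^O(\Lambda_D\Lambda_{D'}\mid\mathcal G).$$
Lemma 7 and Hölder's inequality give
$$\|(G-1)(G'-1)\|_4\le Cu^2\sqrt{\mathcal I(r)\mathcal I(\Delta)},\qquad\|GG'\|_4\le C.$$

It remains to bound $W$. By (4), applied to $D\cup D'$, it is the mixed second difference of $\log\phi$ with increments $h\mathbf 1_D$ and $h\mathbf 1_{D'}$. Among the blocks of $D\cup D'$, only the two at the common endpoint of $L$ and $M$ can fail to be separated. All other blocks enter $\log\phi$ through separate additive terms, which cancel in $W$.

Thus $W=0$ unless both central blocks are present and $m\ge2$. In that case (5) gives
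$$|W|\le\min\{4\alpha hb,\ 12\alpha h^2b\bar m\}\le12u\mathcal J(r),$$
where we used $h\bar m\le\rho\min\{m-1,\Delta\}$. Since $u\mathcal J(r)\le1$, we obtain $|e^W-1|\le Cu\mathcal J(r)$, which proves (b). ∎

In the setting of Remark 1, the blocks coincide with the batches, and no factor in (F) involves two of them. Then $W=0$ always, which proves the remark.

## B Proofs of results in Section 4

We use the Laplace mechanism [6]: if changing one entry moves a vector by at most $B$ in $\ell_1$ norm, then adding $\mathrm{Lap}(B/\alpha)$ to each coordinate ensures (1). We also need the implication
$$\mathcal J(r)>\sqrt{\mathcal I(r)\mathcal I(\Delta)}\quad\Longrightarrow\quad\mathcal J(r)\le\sqrt{\mathcal I(r)}\ \text{ and }\ \alpha\rho(m\wedge\Delta)<1.\tag{9}$$
To see this, note that $\mathcal J(r)\le\rho r$, so the hypothesis rules out $\mathcal I(r)=\rho r$. Hence $\mathcal I(r)=\alpha^2\rho^2r(r\wedge m)\ge\mathcal J(r)^2$, and so $\mathcal I(\Delta)<1$. The last claim follows because $\mathcal I(\Delta)\ge\min\{\rho\bar m,(\alpha\rho\bar m)^2\}$, where $\bar m=m\wedge\Delta$.

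**Lemma 8.** Changing one entry $A_e(s)$ moves the vector $(F_e(t))_t$ in (3) by at most $6$ in $\ell_1$ norm.

*Proof.* Drop the index $e$, and change $A(s)$ from 0 to 1. Evaluate all quantities before the change. Put $y_t=H(t)/\beta$ and $\varphi(y)=(1+y)e^{-y}$. On $[0,\infty)$ the function $\varphi$ decreases, and $y\varphi(y)\le e^{-1}+4e^{-2}<1$. For any number $k$ with $|k|\le H(t)$,
$$|(k\pm1)e^{-1/\beta}-k|\le1+y_t.$$

At most two grid points have $s$ in their inner window $(t-g,t+g]$. For each of them, $F(t)$ moves by at most $\beta^{-1}|V(t)|\varphi(y_t)\le y_t\varphi(y_t)\le1$.

Next let $\mathcal T$ be the set of grid points with $s\in(t-g-w,t-g]$. For $t\in\mathcal T$, the value $F(t)$ moves by at most $\beta^{-1}|U(t)|\varphi(y_t)$. Let $D$ be the union of the inner windows of these points, and put $y=A(D)/\beta$.

Any two points of $\mathcal T$ differ by less than $w$. So for each $t\in\mathcal T$ we have $D\subset(t-g-w,t+g+w]$, and hence $y_t\ge y$. Each time lies in at most two inner windows, which gives
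$$\sum_{t\in\mathcal T}\beta^{-1}|U(t)|\varphi(y_t)\le2y\varphi(y)\le2.$$
By symmetry, the grid points with $s\in(t+g,t+g+w]$ also contribute at most 2. No other coordinate moves. ∎

**Proof of Theorem 2.** Every message uses at most $m$ consecutive observations. Privacy of (3) follows from Lemma 8. In the other two mechanisms, each entry moves at most two released quantities, each by at most one.

Put $x=3\log T$. We show that the following statements hold together with probability at least $1-3Te^{-x}\ge1-1/T$.

(i) $\Gamma(t)\le Cx$ at every grid point at distance at least $g$ from all change points.

(ii) $\Gamma(t)\ge cS(r)-Cx$ at a grid point nearest to each change point.

Choose $C_1$, and then $C_0$, large enough that the points in (ii) are flagged and those in (i) are not. Each change point then produces one or two consecutive flags, at distance less than $g$ from it. Flags of different change points are not adjacent, because $\Delta\ge4g$. Hence $d<g\le r$. The product mechanism for $m\in\{2,3\}$ needs a small modification, given in Step 3.

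In (ii), let $\eta$ be the change point, let $\delta$ be its jump vector, and let $|t-\eta|\le g/2$. In Steps 1 and 2, all windows used at $t$ lie in $(\eta-\Delta,\eta+\Delta]$, since $3g/2+2w\le\Delta$.

**Step 1: noisy counts.** The vectors $U(t)$ and $V(t)$ are independent. After centring, they satisfy the hypothesis of Lemma 9 with $\sigma=4\sigma_g$ and $\sigma=4\sigma_w$ respectively. Conditioning on $V(t)$ shows that, with probability at least $1-e^{-x}$,
$$\left|\Gamma(t)-\frac{\langle\mathbb EU(t),V(t)\rangle}{\sigma_g\|V(t)\|}\right|\le Cx.$$
In the situation of (i) we have $\mathbb EU(t)=0$, so (i) follows.

In the situation of (ii), $\mathbb EU(t)=(g-|t-\eta|)\delta$ and $\mathbb EV(t)=w\delta$. Put $a_\ell=\ell\|\delta\|/\sigma_\ell$. Since $\sigma_\ell^2\le3\rho^2\ell^2/\mathcal I(\ell)$, we have $a_\ell\ge\kappa\sqrt{N\mathcal I(\ell)/3}$. Also $g\ge r/8$, $w\ge\Delta/8$ and $\mathcal J(r)\le\sqrt{\mathcal I(r)\mathcal I(\Delta)}$. Therefore
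$$a_g\wedge a_w\ge cS_1(r),\qquad a_ga_w/\sqrt N\ge cS_2(r).$$
In particular, $a_w/x$ exceeds any given constant once $C_0$ is large. By Lemma 9, with probability at least $1-2e^{-x}$,
$$\langle\delta,V(t)\rangle\ge w\|\delta\|^2/2,\qquad\|V(t)\|\le w\|\delta\|+C\sigma_w(\sqrt N+x).$$
On these events,
$$\Gamma(t)\ge\frac{a_ga_w}{4\{a_w+C(\sqrt N+x)\}}-Cx\ge cS(r)-Cx.$$

**Step 2: damped products, $m\ge4$.** By (9), $\beta\le2/\alpha$. Moreover,
$$|F_e(t)|\le\beta^{-1}H_e(t)^2e^{-H_e(t)/\beta}\le\beta.$$
The centred variables $\alpha Z_e(t)$, $e\le N$, thus satisfy the hypothesis of Lemma 9 with $\sigma$ an absolute constant. Hence $|\Gamma(t)-\mathbb E\Gamma(t)|\le Cx$ with probability at least $1-e^{-x}$.

To compute the mean, tilt the law of edge $e$ by $e^{-H_e(t)/\beta}$. The observations in the window remain independent, and each mean $\theta$ becomes
$$\pi(\theta)=\frac{\gamma\theta}{1-\theta+\gamma\theta},\qquad\gamma=e^{-1/\beta}.$$
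Note that $\pi'\ge\gamma\ge e^{-1}$. Writing $\tilde{\mathbb E}$ for the tilted expectation,
$$\mathbb EF_e(t)=\beta^{-1}\,\mathbb E\big(e^{-H_e(t)/\beta}\big)\,\tilde{\mathbb E}U_e(t)\,\tilde{\mathbb E}V_e(t).$$
In the situation of (i), $\tilde{\mathbb E}U_e(t)=0$.

In the situation of (ii), the two tilted means are $(g-|t-\eta|)\tilde\delta_e$ and $w\tilde\delta_e$, where $|\tilde\delta_e|\ge e^{-1}|\delta_e|$. Jensen's inequality gives $\mathbb Ee^{-H_e(t)/\beta}\ge e^{-4}$. Since $w\ge(m\wedge\Delta)/8$ and $g\ge(r\wedge m)/8$,
$$\mathbb E\Gamma(t)\ge\frac{c\,\alpha gw\|\delta\|^2}{\sqrt N(1+\rho w)}\ge c\kappa^2\sqrt N\,\mathcal J(r)\ge cS_2(r).$$

**Step 3: products, $m\in\{2,3\}$.** The concentration bound of Step 2 still holds. We have $\mathbb EZ_e(t)=0$ at distance at least 2 from all change points, and $\mathbb EZ_e(\eta)=\delta_e^2$. Since $\mathcal J(r)\le6\alpha\rho^2$, statement (ii) follows, and (i) holds with distance 2 in place of $g$.

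Each change point $\eta$ therefore produces one run of flags, containing $\eta$ and contained in $\{\eta-1,\eta,\eta+1\}$. These runs are not adjacent, because $\Delta\ge4$. Hence $d\le1\le r$. ∎

**Proof of Corollary 3.** We have $S_2(\Delta)=\Psi$. If $\mathcal I(\Delta)\ge\mathcal J(\Delta)$, then $S_1(\Delta)^2\ge\Psi/2$. Otherwise (9) gives $S_1(\Delta)\ge\Psi/2$. In either case $S(\Delta)/\log T\to\infty$. Since $S(r)/r$ is non-increasing, Theorem 2 applies with $r=\lceil C_0\Delta\log T/S(\Delta)\rceil=o(\Delta)$. ∎

**Proof of Corollary 4.** For the lower bound, make all entries of each row equal, as in [12, Lemma 2]. This gives the edge problem with $N=n_1$.

For the upper bound, user $i$ announces an independent uniform column $j_i$ and applies the edge mechanism to $A_{ij_i}(t)$. Changing one row at one time changes at most one selected entry, so node privacy holds.

For a jump matrix $\delta$, the sum $\sum_i\delta_{ij_i}^2/\rho^2$ has independent terms in $[0,1]$ and mean at least $\kappa^2n_1$. By Chernoff's bound, it falls below $\kappa^2n_1/2$ with probability at most $e^{-\kappa^2n_1/8}\le T^{-2}$. Take a union bound over the change points, and apply Theorem 2 conditionally on the columns, with $\kappa/\sqrt2$ in place of $\kappa$. ∎

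### B.1 Probability bounds

A centred Bernoulli variable with mean parameter at most $\rho$ has moment generating function at most $e^{\rho z^2}$ for $|z|\le1$. For $\mathrm{Lap}(b)$ the corresponding bound is $e^{2b^2z^2}$, for $|z|\le1/(2b)$. Together with Hoeffding's lemma for bounded variables, these facts justify the uses of the next lemma above.

**Lemma 9.** Let $\xi_1,\dots,\xi_N$ be independent, with $\mathbb Ee^{z\xi_i}\le e^{z^2\sigma^2}$ for $|z|\le1/\sigma$. For every unit vector $v$ and every $x\ge1$, each of the inequalities
$$|\langle v,\xi\rangle|\le C\sigma x,\qquad\|\xi\|\le C\sigma(\sqrt N+x)$$
holds with probability at least $1-e^{-x}$.

*Proof.* Take $\sigma=1$. Independence gives $\mathbb Ee^{|\langle v,\xi\rangle|}\le2e$, and Markov's inequality proves the first claim.

For the second, put $y=\sqrt N+x+3$. Then
$$\mathbb P(\max_i|\xi_i|>y)\le2eNe^{-y}\le e^{-x}/2.$$
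The variables $\zeta_i=\xi_i^2\,1\{|\xi_i|\le y\}/(2y)$ satisfy $\zeta_i\le|\xi_i|/2$. Hence $\mathbb Ee^{\zeta_i}\le1+\mathbb E\zeta_ie^{\zeta_i}\le1+C/y$. By Markov's inequality, $\sum_i\zeta_i\le CN/y+x+1$ with probability at least $1-e^{-x}/2$. When this holds and $\max_i|\xi_i|\le y$, we have $\|\xi\|^2\le2CN+2y(x+1)\lesssim y^2$. ∎
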